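# Quadratic Integrality Gaps of Flow Formulations for Location Problems with Interconnected Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how weak the LP bounds of the flow formulations for the median and covering problems with interconnected facilities can be, when the number of open facilities is not prescribed. For $n$ candidate sites besides the root, Kuzbakov and Ljubić showed that the single-commodity and the multi-commodity model both have integrality gap at least $n-1$. We prove that both worst-case gaps are of order $n^2$. The first lies between $n\lfloor n/2\rfloor$ and $n^2$, and the second between $\lfloor n^2/4\rfloor+1$ and $\frac{\ln 2}{2}n^2+n+1$. For instances with one customer we find both values exactly. The largest ratio between the two LP bounds is exactly $n$. For median instances in the Euclidean plane whose facility graph has degree at most $\Delta$, both flow models have worst-case gap $\Theta(n\Delta)$, while the node-separator model has worst-case gap $\Theta(n)$.

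*Keywords:* Combinatorial Optimization, Discrete Location Problems, Network Design, Flow Formulations, Integrality Gap

## 1. Introduction

This paper is concerned with the LP relaxations of two problems introduced by Cherkesly et al. [4]. In the *Median Problem with Interconnected Facilities* (MPIF), every customer is assigned to an open facility. In the *Covering Problem with Interconnected Facilities* (CPIF), a customer may be left unserved at a penalty. In both, the open facilities must form a connected network that contains a given root.

Kuzbakov and Ljubić [11] model this requirement by a single-commodity flow (model SW, whose flow constraints come from [4]), by a multi-commodity flow (MW), and by node separators (NW). Let $n$ be the number of candidate sites other than the root. They prove that the integrality gaps of SW and MW are at least $n-1$ [11, Proposition 2], and that the LP bound of MW can exceed that of SW by a factor of $n/e$ [11, Proposition 3]. Neither result comes with an upper bound. We show that the gaps are in fact larger by a factor of order $n$, and we prove upper bounds of the same order.

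**Our contribution**

Throughout, $n\ge3$ and there is no cardinality constraint on the open facilities.

- The worst-case gaps of SW and MW are $\Theta(n^2)$ (Theorem 2). The lower bounds need only one customer and points on a line. The upper bounds hold for all graphs and all nonnegative costs. For $n\ge10$, the worst-case gap of MW is strictly smaller than that of SW.
- The largest ratio between the LP bounds of MW and SW is exactly $n$. Between NW and MW it is exactly $\lfloor n/2\rfloor$ (Theorem 1).
- If interconnectivity is modeled by its convex hull (model CW), the worst-case gap is exactly $n$ (Proposition 1). A linear gap is therefore unavoidable with the standard assignment constraints, and the second factor of order $n$ is due to the flow constraints.
- For Euclidean MPIF instances, we determine the order of the gaps of SW, MW and NW for every bound $2\le\Delta\le n$ on the degree of the facility graph (Theorem 3). For SW on arbitrary graphs, we determine it in terms of the degree and the number of customers (Theorem 4).

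Table 1 collects the gaps. For an unrestricted number of customers, the leading constants for SW and MW remain open.

| Model | Lower bound in [11] | One customer (exact) | Upper bound, all instances | Euclidean, degree $\le\Delta$ |
|---|---|---|---|---|
| SW | $n-1$ | $n\lfloor n/2\rfloor+(n\bmod 2)$ | $n^2$ | $\Theta(n\Delta)$ |
| MW | $n-1$ | $\lfloor n^2/4\rfloor+1$ | $\frac{\ln2}{2}n^2+n+1$ | $\Theta(n\Delta)$ |
| NW | – | $n$ | – | $\Theta(n)$ |
| CW | – | $n$ | $n$ | $\Theta(n)$ |

*Table 1: Worst-case integrality gaps for the MPIF.*

Sections 1.1 and 1.2 fix the notation and review earlier work. Section 2 states the models, and Section 3 compares them with each other. Section 4 bounds their integrality gaps, and Section 5 studies the effect of the network density. Section 6 treats the CPIF, and Section 7 concludes.

### 1.1. Problem definitions and notation

An instance consists of a graph $G_I=(I,E_I)$ on the sites $I=\{0,\dots,n\}$ with root $0$, opening costs $g_i\ge0$, and a set $J$ of customers. Customer $j$ has a demand $d_j\ge0$, a set $I(j)\subseteq I$ of sites that may serve it, and unit costs $c_{ji}\ge0$. As in the examples of [11], the graph and the sets $I(j)$ may be arbitrary.

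An instance is *Euclidean* if sites and customers are points in the plane, $c_{ji}$ is their distance, two sites are adjacent exactly when their distance is at most $r>0$, and $I(j)=\{i:c_{ji}\le R\}$. The value $R=\infty$ is allowed.

**Definition 1** (Interconnected set). A set $S\subseteq I$ is *interconnected* if it contains the root and induces a connected subgraph of $G_I$.

**Definition 2** (MPIF). Among the interconnected sets $S$ that meet every $I(j)$, minimize
$$\sum_{i\in S}g_i+\sum_{j\in J}d_j\min_{i\in S\cap I(j)}c_{ji}.$$

**Definition 3** (CPIF). Among all interconnected sets $S$, minimize $\sum_{i\in S}g_i+\sum_{j:\,S\cap I(j)=\emptyset}d_j$. The weighting parameter used in [4, 11] is absorbed in $g$.

We consider feasible instances only. We write $x(W)=\sum_{i\in W}x_i$ and $g\cdot y=\sum_i g_iy_i$, and $N(v)$ is the set of neighbors of $v$. For an interconnected set $S$, let $\Gamma(S)$ be the set of nodes outside $S$ with a neighbor in $S$, and let $U(S)=I\setminus(S\cup\Gamma(S))$. For $v\in\Gamma(S)$, put
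$$\operatorname{in}_S(v)=|N(v)\setminus U(S)|,\qquad \operatorname{out}_S(v)=|N(v)\cap U(S)|.$$
Then $\operatorname{in}_S(v)\le n-|U(S)|$. Adding $v$ to $S$ removes exactly $\operatorname{out}_S(v)$ nodes from $U(S)$.

### 1.2. Related literature

The closest work is [11]. Its Example 1 places many cheap sites behind one expensive site and spreads the fractional solution over them. Our examples keep this bottleneck and add many edge-disjoint routes through it. The following topics are also related.

- *Connected facility location.* Gollowitzer and Ljubić [7] give a hierarchy of flow and cut models for the problem with edge costs. Blanco and Gázquez [2] study a continuous covering problem with interconnected facilities.
- *Node-weighted group Steiner trees.* This problem is the MPIF with zero assignment costs. Belgi and Nutov [1] show that, under the Satisfiability Hypothesis, it has no deterministic polynomial-time polylogarithmic approximation. Our results are unconditional and concern specific relaxations.
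- *Greedy covering.* Growing a connected set according to the number of newly dominated nodes goes back to Guha and Khuller [8]. Skipping unaffordable candidates is part of the budgeted greedy algorithm of Khuller et al. [10]. We compare such procedures with a fractional solution, in the spirit of Chvátal [5].
- *LP rounding.* We use the filtering of Lin and Vitter [12], the clustering of Shmoys et al. [13], and a random threshold as in prize-collecting problems [14]. The passage from a unit disk graph to grid cells follows Huang et al. [9].

## 2. Mathematical models for the MPIF

For $y\in[0,1]^I$, the cost of the best fractional assignment is
$$A(y)=\min\Big\{\sum_{j\in J}\sum_{i\in I(j)}d_jc_{ji}w_{ji}\;:\;\sum_{i\in I(j)}w_{ji}=1\ \ (j\in J),\quad 0\le w_{ji}\le y_i\Big\},\tag{1}$$
with $A(y)=\infty$ if no assignment exists. For a customer that is also a site, [11] fixes $w_{jj}=y_j$. This does not change the value, because $c_{jj}=0$. The function $A$ is nonincreasing. We write $A(S)$ for its value at the incidence vector of $S$.

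### 2.1. Modelling interconnectivity

Each model $F$ defines a polytope $\mathcal P_F$ of vectors $y\in[0,1]^I$ with $y_0=1$. The first three are the relaxations of constraints (9), (10) and (11) of [11].

- **SW.** There is a nonnegative flow $f$ from the root with net inflow $y_k$ at every $k\ne0$, such that
$$f_{k\ell}+f_{\ell k}\le n\min\{y_k,y_\ell\},\qquad\{k,\ell\}\in E_I.\tag{2}$$
- **MW.** For every $i\neq0$ there is a $0$–$i$ flow $h^i$ of value $y_i$, such that
$$h^i_{k\ell}+h^i_{\ell k}\le\min\{y_k,y_\ell\},\qquad\{k,\ell\}\in E_I.\tag{3}$$
- **NW.** We have $y(Z)\ge y_i$ for every $i\ne0$ and every $(0,i)$-separator $Z$, that is, every set $Z\subseteq I\setminus\{0,i\}$ that meets all $0$–$i$ paths.
- **CW.** The vector $y$ is a convex combination of incidence vectors of interconnected sets.

The LP bound of $F$ is $v_{\rm LP}(F)=\min\{g\cdot y+A(y):y\in\mathcal P_F\}$. The worst-case gap $\gamma_F(n)$ is the supremum of $\mathrm{OPT}/v_{\rm LP}(F)$ over the instances with $|I|=n+1$ and $\mathrm{OPT}>0$. The cost $g_0$ is added to all these values alike, so we assume $g_0=0$.

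By cancelling cycles, we take all flows to be acyclic. Such a flow decomposes into paths that start at the root. Keeping the paths that visit a node $v$ and cutting them off at $v$ gives a $0$–$v$ flow, which we call the *truncation at $v$*. Its value is the inflow of $v$, and it nowhere exceeds the original flow.

The models are nested:
$$\mathcal P_{\rm CW}\subseteq\mathcal P_{\rm NW}\subseteq\mathcal P_{\rm MW}\subseteq\mathcal P_{\rm SW}.\tag{4}$$
The first inclusion expresses the validity of the separator inequalities. The last one follows by adding up the commodities [11, Corollary 1]. For the middle one, a neighbor $i$ of the root can use the direct edge. For any other $i$, the max-flow min-cut theorem with node capacities gives a flow of value $y_i$ that sends at most $y_k$ through each node $k$. This flow satisfies (3).

### 2.2. Cut inequalities implied by the flow models

**Lemma 1.** *Let $S$ be interconnected, $\Gamma=\Gamma(S)$ and $U=U(S)$. Every $y\in\mathcal P_{\rm SW}$ satisfies*
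$$y(I\setminus S)\le n\sum_{v\in\Gamma}|N(v)\cap S|\,y_v,\tag{5}$$
$$y(U)\le n\sum_{v\in\Gamma}\operatorname{out}_S(v)\,y_v.\tag{6}$$
*Every $y\in\mathcal P_{\rm MW}$ satisfies*
$$y_i\le\sum_{v\in\Gamma}\min\{\operatorname{in}_S(v),\operatorname{out}_S(v)\}\,y_v,\qquad i\in U.\tag{7}$$

*Proof.* For (5) and (6), add up (2) over the edges entering $I\setminus S$ and $U$, respectively. Each of these edges has an end in $\Gamma$.

For (7), let $W=U\cup\{v\in\Gamma:\operatorname{in}_S(v)<\operatorname{out}_S(v)\}$. Commodity $i$ sends $y_i$ units into $W$. An edge entering $W$ either joins a node outside $U$ to some $v\in\Gamma\cap W$, or joins some $v\in\Gamma\setminus W$ to $U$. In both cases it carries at most $y_v$. A given $v$ occurs at most $\operatorname{in}_S(v)$ times in the first case and at most $\operatorname{out}_S(v)$ times in the second. By the choice of $W$, this is the smaller of the two numbers. □

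By (5), $y$ vanishes outside the connected component of the root.

## 3. Comparing the tightness of the subformulations

One family of instances gives the lower bounds of this section and the next.

**Example 1.** Let $p+q=n$ with $p,q\ge1$, and let $r=1$. On the real line, place a set $V_1$ of $p$ sites, including the root, in $[-1,-2/3]$. Place one site $v^*$ at the origin, and a set $V_2$ of $q$ sites in $[2/3,1]$. Exactly one site $t\in V_2$ lies at position $1$. Then $G_I$ is the union of the cliques $V_1\cup\{v^*\}$ and $V_2\cup\{v^*\}$. The site $v^*$ costs $1$, and all others are free. There is one customer $j$, of demand zero, and we use two variants:

- (a) $I(j)=V_2\cup\{v^*\}$, obtained by placing $j$ at $1/2$ with $R=1/2$;
- (b) $I(j)=\{t\}$, obtained by placing $j$ at $1$ with a small $R$.

In both variants $\mathrm{OPT}=1$. Small positive demands give the same ratios in the limit.

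**Theorem 1.** *Every instance satisfies*
$$v_{\rm LP}({\rm MW})\le n\,v_{\rm LP}({\rm SW})\qquad\text{and}\qquad v_{\rm LP}({\rm NW})\le\lfloor n/2\rfloor\,v_{\rm LP}({\rm MW}).$$
*For every $n\ge3$, each of the two factors is attained by an instance on a line with one customer.*

*Proof.* Since $A$ is nonincreasing, it suffices to increase a vector of the weaker polytope by at most the stated factor so that it lies in the stronger one. We always keep $y'_0=1$.

Let $y\in\mathcal P_{\rm SW}$ with flow $f$. For $v\ne0$, let $F_v$ be the largest flow on an arc entering or leaving $v$, and put $y'_v=\min\{1,\max\{y_v,F_v\}\}$. By (2), $y\le y'\le ny$. The inflow of a node $i\neq 0$ equals $y_i$ plus its outflow, so it is at least $y'_i$. Scale the truncation at $i$ down to the value $y'_i\le1$. The resulting acyclic flow carries at most $\min\{1,f_{k\ell}\}\le\min\{y'_k,y'_\ell\}$ on each arc $(k,\ell)$. Hence $y'\in\mathcal P_{\rm MW}$.

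Now let $y\in\mathcal P_{\rm MW}$. For $v\ne0$, let $y'_v$ be the largest inflow of $v$ over all commodities. Commodity $v$ has inflow $y_v$ at $v$, so $y_v\le y'_v\le1$. Any other commodity enters and leaves $v$ through disjoint sets of edges, and one of these sets has at most $\lfloor n/2\rfloor$ elements. By (3), $y'_v\le\lfloor n/2\rfloor y_v$. Truncating a maximizing commodity at $v$ gives a flow of value $y'_v$ that sends at most $y'_k$ through each node $k$. Thus every $(0,v)$-separator $Z$ has $y'(Z)\ge y'_v$, and $y'\in\mathcal P_{\rm NW}$.

Example 1(b) attains the first factor for $q=1$ and the second for $p=\lfloor n/2\rfloor$. The calculations are in Appendix A. □

## 4. Integrality gaps of the flow-based models

Put
$$\kappa_{\rm SW}=n\lfloor n/2\rfloor+(n\bmod2),\qquad\kappa_{\rm MW}=\lfloor n^2/4\rfloor+1,\qquad\kappa_{\rm NW}=\kappa_{\rm CW}=n.$$
Appendix A shows that, for each model $F$, Example 1(a) with a suitable $p$ has
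$$\mathrm{OPT}=1\quad\text{and}\quad v_{\rm LP}(F)\le1/\kappa_F.\tag{8}$$

**Theorem 2.** *For every $n\ge3$,*
$$\kappa_{\rm SW}\le\gamma_{\rm SW}(n)\le n^2\qquad\text{and}\qquad\kappa_{\rm MW}\le\gamma_{\rm MW}(n)\le\frac{\ln2}{2}\,n^2+n+1.$$

The lower bounds follow from (8). The upper bounds are proved in Sections 4.1 and 4.2. In each proof, $y$ is an optimal LP solution of the model under consideration, and $w$ attains $A(y)$.

### 4.1. The single-commodity model

We grow an interconnected set and stop at a random moment. The next lemma shows that this does not increase the expected assignment cost.

**Lemma 2.** *Let $\{0\}=S_0\subset\dots\subset S_K$ be interconnected sets, let $\mu_k=y(I\setminus S_k)$, and suppose that $\mu_K=0$. Then*
$$\mathrm{OPT}\le\sum_{k<K}\mu_k\,g(S_{k+1}\setminus S_k)+A(y).$$

*Proof.* Draw $\sigma$ uniformly from $(0,1)$, and let $S$ be the first set $S_k$ with $\mu_k<\sigma$. The nodes of $S_{k+1}\setminus S_k$ are opened only if $\sigma\le\mu_k$. Hence the sum bounds the expected opening cost.

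If $S$ misses a set $B\subseteq I$, then $y(B)<\sigma$. In particular, $S$ meets every $I(j)$, since $y(I(j))\ge1$. For $B=\{i\in I(j):c_{ji}\le\tau\}$, the probability that $S$ misses $B$ is at most
$$\max\{0,1-y(B)\}\le\sum_{i\in I(j):\,c_{ji}>\tau}w_{ji}.$$
Integrating over $\tau\ge0$ shows that the expected unit cost of serving $j$ is at most $\sum_ic_{ji}w_{ji}$. □

*Proof of Theorem 2 for SW.* Let $\Phi(S)=n|U(S)|+|I\setminus S|$. Adding $v\in\Gamma(S)$ to $S$ lowers $\Phi$ by $n\operatorname{out}_S(v)+1$. By (6),
$$\sum_{v\in\Gamma(S)}\big(n\operatorname{out}_S(v)+1\big)y_v\ge y(U(S))+y(\Gamma(S))=y(I\setminus S).$$
If $y(I\setminus S)>0$, averaging therefore gives a node $v\in\Gamma(S)$ with
$$g_v\,y(I\setminus S)\le\big(\Phi(S)-\Phi(S\cup\{v\})\big)\,g\cdot y.$$
Starting from $\{0\}$, add such nodes until $y(I\setminus S)=0$. If any step is made, the root has a neighbor, so $\Phi(\{0\})\le n(n-1)+n=n^2$. The sum in Lemma 2 telescopes, and
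$$\mathrm{OPT}\le n^2\,g\cdot y+A(y)\le n^2\,v_{\rm LP}({\rm SW}).\qquad\square$$

The same lemma determines the best gap that any description of interconnectivity can achieve together with the assignment model (1).

**Proposition 1.** $\gamma_{\rm CW}(n)=n$.

*Proof.* Write $y$ as a convex combination of interconnected sets $X$ with coefficients $\lambda_X$. For every interconnected $S$,
$$\sum_X\lambda_X|X\setminus S|=y(I\setminus S)\qquad\text{and}\qquad\sum_X\lambda_X\,g(X\setminus S)\le g\cdot y.$$
If $y(I\setminus S)>0$, some $X\not\subseteq S$ thus satisfies $g(X\setminus S)\,y(I\setminus S)\le|X\setminus S|\,g\cdot y$. Replace $S$ by $S\cup X$ and repeat, starting from $\{0\}$. At most $n$ nodes are added in total, so Lemma 2 gives $\mathrm{OPT}\le n\,g\cdot y+A(y)$. The lower bound is (8). □

### 4.2. The multi-commodity model

By (4), the bound $n^2$ also applies to MW. To improve it, we run a greedy procedure with a fixed budget and average inequality (7) over all the sets it produces.

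**Lemma 3.** *Let $y\in\mathcal P_{\rm MW}$, let $\hat g\ge0$ be a cost vector with $\hat g_0=0$, and let $\beta>0$. There is an interconnected set $S$ with*
$$\hat g(S)\le\beta\qquad\text{and}\qquad y(U(S))\le\frac{\ln2}{2}\,n^2\,\frac{\hat g\cdot y}{\beta}.$$

*Proof.* Start with $S_0=\{0\}$, and abbreviate $\operatorname{in}_k=\operatorname{in}_{S_k}$ and $\operatorname{out}_k=\operatorname{out}_{S_k}$. A node $v\in\Gamma(S_k)$ is a *candidate* if $\operatorname{out}_k(v)\ge1$ and $\hat g(S_k)+\hat g_v\le\beta$. Obtain $S_{k+1}$ by adding a candidate that minimizes $\hat g_v/\operatorname{out}_k(v)$. Let $S=S_K$ be the first set that has no candidate.

Put $s_k=n-|U(S_k)|$, so that $s_{k+1}-s_k$ is the value of $\operatorname{out}_k$ at the added node. Define weights
$$\omega_k=\hat g(S_{k+1})-\hat g(S_k)\quad(k<K),\qquad\omega_K=\beta-\hat g(S_K).$$
They are nonnegative and add up to $\beta$. Let $\delta_k(v)=\min\{\operatorname{in}_k(v),\operatorname{out}_k(v)\}$ for $v\in\Gamma(S_k)$, and $\delta_k(v)=0$ otherwise. We claim that every node $v$ satisfies
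$$\sum_{k=0}^K\omega_k\,\delta_k(v)\le(2\ln2)\,s_K\,\hat g_v.\tag{9}$$

Fix $v$. Call an index $k$ *late* if $\hat g(S_k)+\hat g_v>\beta$, and *early* otherwise. Let $\eta$ be the largest value of $\delta_k(v)$ at a late index, with $\eta=0$ if there is none. Then $\eta\le s_K$ and $|N(v)|\ge2\eta$.

The late indices form a final segment. If $\ell$ is the first of them, their total weight is $\beta-\hat g(S_\ell)<\hat g_v$. They therefore contribute at most $\eta\,\hat g_v$ to (9).

Let $k$ be early with $\delta_k(v)>0$. Then $v$ is a candidate, so $k<K$, and the greedy choice gives
$$\omega_k\le\hat g_v\,\frac{s_{k+1}-s_k}{\operatorname{out}_k(v)}.$$
Moreover, $\operatorname{in}_k(v)\le s_k$ and $\operatorname{out}_k(v)=|N(v)|-\operatorname{in}_k(v)\ge2\eta-s_k$. Hence $\delta_k(v)/\operatorname{out}_k(v)\le\varphi(s_k)$, where
$$\varphi(x)=\begin{cases}x/(2\eta-x)&\text{if }0\le x<\eta,\\1&\text{if }x\ge\eta.\end{cases}$$
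Since $\varphi$ is nondecreasing, the early indices contribute at most
$$\hat g_v\sum_{k<K}(s_{k+1}-s_k)\varphi(s_k)\le\hat g_v\int_0^{s_K}\varphi(x)\,dx=\hat g_v\big(s_K+(2\ln2-2)\eta\big).$$
The two contributions add up to at most $\hat g_v\big(s_K+(2\ln2-1)\eta\big)$. As $\eta\le s_K$, this proves (9).

A node $i\in U(S_K)$ belongs to every $U(S_k)$. Multiplying (7) for $S_k$ by $\omega_k$ and summing over $k$ gives
$$\beta y_i\le\sum_vy_v\sum_k\omega_k\delta_k(v)\le(2\ln2)\,s_K\,\hat g\cdot y.$$
There are $n-s_K$ such nodes, and $s_K(n-s_K)\le n^2/4$. □

*Proof of Theorem 2 for MW.* Let $M=\frac{\ln2}{2}n^2+n+1$ and $Q=\{i:y_i\ge1/M\}$. Let $\hat g$ be zero on $Q$ and equal to $g$ elsewhere. Apply Lemma 3 with $\beta=M\,\hat g\cdot y+\epsilon$, where $\epsilon>0$. Extend the resulting set to the interconnected set $S'=S\cup(\Gamma(S)\cap Q)$. Then
$$g(S')\le\beta+g(Q)\le M\,g\cdot y+\epsilon$$
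and
$$y(I\setminus S')\le y(U(S))+\frac nM\le\frac{\frac{\ln2}{2}n^2+n}{M}=1-\frac1M.$$
Thus every customer $j$ has $\sum_{i\in S'\cap I(j)}w_{ji}\ge1/M$. It can therefore be served from $S'$ at unit cost at most $M\sum_ic_{ji}w_{ji}$, and $A(S')\le M\,A(y)$. Letting $\epsilon\to0$ gives $\mathrm{OPT}\le M\,v_{\rm LP}({\rm MW})$. □

Since $M<\kappa_{\rm SW}$ for $n\ge10$, the worst cases of the two flow models differ.

**Corollary 1.** *For $n\ge10$ we have $\gamma_{\rm MW}(n)<\gamma_{\rm SW}(n)<4\,\gamma_{\rm MW}(n)$.*

### 4.3. Exact values for one customer

Let $\pi_i$ be the least total opening cost of a path from the root to $i$, including $i$. Sites that cannot be reached have $y_i=0$, and we omit them whenever $\pi$ is used.

**Lemma 4.** *If $y(I\setminus S)\le\kappa\,y(\Gamma(S))$ for every interconnected $S$, then $\pi\cdot y\le\kappa\,g\cdot y$.*

*Proof.* For $\tau\ge0$, the set $S_\tau=\{i:\pi_i\le\tau\}$ is interconnected. A node $v$ lies in $\Gamma(S_\tau)$ only if $\pi_v-g_v\le\tau<\pi_v$. Therefore
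$$\pi\cdot y=\int_0^\infty y(I\setminus S_\tau)\,d\tau\le\kappa\int_0^\infty y(\Gamma(S_\tau))\,d\tau\le\kappa\,g\cdot y.\qquad\square$$

**Proposition 2.** *On instances with one customer, the worst-case gap of each of the four models $F$ equals $\kappa_F$.*

*Proof.* We verify the hypothesis of Lemma 4 for $\kappa=\kappa_F$. Write $\Gamma=\Gamma(S)$ and $u=|U(S)|$. If $\Gamma=\emptyset$, both sides vanish. Otherwise $|S|\le n-u$ and $u\le n-1$, and we distinguish the models.

- For SW, (5) and (6) give $y(I\setminus S)\le\min\{n(n-u),1+nu\}\,y(\Gamma)$. The factor is largest at $u=\lfloor n/2\rfloor$, where it equals $\kappa_{\rm SW}$.
- For MW, (7) gives $y(I\setminus S)\le(1+u(n-u))\,y(\Gamma)\le\kappa_{\rm MW}\,y(\Gamma)$.
- For NW and CW, the set $\Gamma$ separates every node of $U(S)$ from the root. Hence $y(I\setminus S)\le(1+u)\,y(\Gamma)\le n\,y(\Gamma)$.

Choose site $i$ with probability $w_{ji}$, open a cheapest path to it, and serve the customer $j$ from $i$. The expected cost is at most $\pi\cdot y+A(y)\le\kappa_F\,v_{\rm LP}(F)$. The matching lower bound is (8). □

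## 5. Sensitivity to the density of the network

Example 1 has a site of degree $n$. We now bound the degree by $\Delta$ and use two further examples. They are evaluated in Appendices B and C.

**Example 2.** Let $1\le p\le n/2$ and $r=1$. On a line, place $p$ sites, including the root, at $-1$, and a site $v^*$ at the origin. Distribute the remaining $n-p$ sites over the positions $1,\dots,k$, with $p$ sites at each position except the last, which receives at most $p$. The site $v^*$ costs $1$, and all others are free. One customer of demand zero lies at position $k$, and $R=k-1/2$.

**Example 3.** Take a path $0,a_1,\dots,a_k$. For each $\ell\le k$, add a site $v_\ell$ and two sets $X_\ell,Y_\ell$ of $p$ sites each. Join every node of $X_\ell$ to $a_\ell$ and $v_\ell$, and every node of $Y_\ell$ to $v_\ell$. Add isolated sites until $|I|=n+1$. The sites $v_\ell$ cost $1$, and all others are free. For each set $\Lambda$ of $\lceil k/2\rceil$ indices there is a customer of demand zero with $I(j)=\bigcup_{\ell\in\Lambda}Y_\ell$.

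The upper bounds rely on three known results, each for nonnegative weights.

- **(F1)** For covering finitely many points in the plane by weighted disks, there is a cover of weight at most $c_0$ times that of any fractional cover, where $c_0$ is an absolute constant [3].
- **(F2)** In a graph with edge lengths $\ell$, let $x\ge0$ have total value at least $1$ on every edge cut that separates two terminals. Then the terminals can be joined by a tree of length at most $2\,\ell\cdot x$ [6].
- **(F3)** A weighted set cover instance with at most $m$ elements has a cover of weight at most $1+\ln m$ times that of any fractional cover [5].

If all degrees are at most $\Delta$, then (5) and Lemma 4 show that every $y\in\mathcal P_{\rm SW}$ satisfies
$$\pi\cdot y\le n\Delta\,g\cdot y.\tag{10}$$
For a customer $j$, put $C_j=\sum_ic_{ji}w_{ji}$ and $B_j=\{i\in I(j):c_{ji}\le2C_j\}$. Markov's inequality gives $y(B_j)\ge1/2$.

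**Theorem 3.** *Let $2\le\Delta\le n$. On Euclidean MPIF instances whose facility graph has maximum degree at most $\Delta$, the worst-case gaps of SW and MW are $\Theta(n\Delta)$, and those of NW and CW are $\Theta(n)$. The implied constants are absolute.*

*Proof.* Appendix B gives the lower bounds $n\Delta/8$ for MW and $n-1$ for CW. By (4), it remains to prove the upper bounds for SW and NW.

*Model SW.* We select sites of total $\pi$-weight at most $(c_0+2)\,\pi\cdot y$, and open a cheapest path to each of them.

Consider first the customers with $6C_j>R$. The vector $y$ covers them fractionally by the disks of radius $R$ centered at the sites. By (F1), sites of weight at most $c_0\,\pi\cdot y$ serve each of them within distance $R<6C_j$.

Scan the other customers by nondecreasing $C_j$, and keep $j$ if $B_j$ is disjoint from the sets kept before. In each kept set, select a site of least $\pi$-weight. Since $y(B_j)\ge1/2$, these sites have total weight at most $2\,\pi\cdot y$. For every scanned $j$, the set $B_j$ meets a kept set $B_{j'}$ with $C_{j'}\le C_j$. So a selected site lies within distance $2C_j+4C_{j'}\le6C_j\le R$ of $j$.

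By (10), $\mathrm{OPT}\le(c_0+2)\,n\Delta\,g\cdot y+6A(y)$.

*Model NW.* Let $z=2ny$ and $T=\{i:z_i\ge1\}$. Then $0\in T$, $g(T)\le g\cdot z$ and $y(I\setminus T)<1/2$. Hence $T$ meets every $B_j$, and $A(T)\le2A(y)$. It remains to connect $T$.

Partition the plane into half-open square cells of side $r/\sqrt2$. The sites of a cell form a clique. Let $H$ be the graph on the nonempty cells in which two cells are adjacent if an edge of $G_I$ joins them. Its degrees are at most $24$. For an edge $e$ of $H$, let $\ell_e$ be the minimum of $g_u+g_v$ over the edges $\{u,v\}$ joining its two cells. Let $W_e$ be the set of sites $v$ in these two cells with $g_v\ge\ell_e/2$, and put $x_e=z(W_e)$. Then
$$\ell\cdot x\le2\sum_e\sum_{v\in W_e}g_vz_v\le48\,g\cdot z.$$

Every edge of $G_I$ between the two cells of $e$ has an end in $W_e$. Consider a cut of $H$ that separates the cell of the root from the cell of some $i\in T$. The union $W$ of the sets $W_e$ over this cut meets every $0$–$i$ path. So $W$ contains $0$ or $i$, or it is a $(0,i)$-separator. In each case $z(W)\ge1$, and the cut has $x$-value at least $1$.

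By (F2), a tree of length at most $96\,g\cdot z$ joins the cells that meet $T$. Open $T$ and, for each tree edge $e$, two adjacent sites attaining $\ell_e$. As cells are cliques, this set is interconnected. Thus $\mathrm{OPT}\le194\,n\,g\cdot y+2A(y)$. □

Without geometry, the number of customers also matters for SW.

**Theorem 4.** *Let $n\ge4$, $3\le\Delta\le n$ and $m\ge2$. On instances with maximum degree at most $\Delta$ and at most $m$ customers, the worst-case gap of SW is*
$$\Theta\big(n\min\{n,\Delta\log m\}\big).$$

*Proof.* Since $2y(B_j)\ge1$ for all $j$, (F3) gives a set of sites that meets every $B_j$ and has $\pi$-weight at most $2(1+\ln m)\,\pi\cdot y$. Opening cheapest paths to these sites and using (10), we get
$$\mathrm{OPT}\le2(1+\ln m)\,n\Delta\,g\cdot y+2A(y).$$
Theorem 2 supplies the bound $n^2$.

For the lower bound, take Example 3 with
$$p=\min\{\lfloor\Delta/2\rfloor,\lfloor n/4\rfloor\},\qquad k=\min\{\lfloor n/(4p)\rfloor,\lfloor\log_2m\rfloor\}.$$
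It needs $k(2p+2)\le n$ sites besides the root. Its degrees are at most $\max\{p+2,2p\}\le\Delta$, and it has at most $2^k\le m$ customers. By Appendix C its gap is at least $npk/8$. Since $p\ge\Delta/8$ and $p\lfloor n/(4p)\rfloor\ge n/8$, this has the stated order. □

## 6. Consequences for the CPIF

The LP relaxations of the CPIF models in [11] minimize
$$g\cdot y+\sum_{j\in J}d_j\max\{0,1-y(I(j))\}$$
over the same polytopes $\mathcal P_F$.

**Corollary 2.** *Theorems 1, 2 and 4 and Propositions 1 and 2 also hold for the CPIF.*

*Proof.* Given a CPIF instance, set $c_{ji}=0$ for $i\in I(j)$. If $0\notin I(j)$, add the root to $I(j)$ with $c_{j0}=1$. The resulting MPIF instance has the same objective value at every integer or fractional $y$ with $y_0=1$. This transfers the upper bounds.

For the lower bounds, give every customer of Examples 1 and 3 the demand $g(I)$. The optimal value is unchanged, and so are the costs of the fractional solutions in the appendices. In Example 1(b), the stronger model implies $y_{v^*}\ge y_t$, so its LP bound remains $1$. □

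## 7. Conclusions

Both flow models of [11] have worst-case integrality gap of order $n^2$. A factor $n$ arises from treating interconnectivity and assignment separately, and it remains even for the convex hull of the interconnected sets. The flow constraints lose a further factor of order $n$. For Euclidean MPIF instances, this further factor is of the order of the maximum degree, and node separators remove it. This is consistent with the computational advantage of node separators reported in [11].

For an unrestricted number of customers, we have located the leading constant only within $[1/2,\,1]$ for SW and $[1/4,\,(\ln2)/2]$ for MW. By Proposition 2, exceeding the lower ends would require several customers. We conjecture that the lower ends are the true values.

## Appendix A. Calculation for Example 1

All the vectors below have $y=1$ on $V_1$, $y_{v^*}=\varepsilon$ and $y(I(j))\ge1$. Their objective value is $\varepsilon$.

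*A feasibility criterion for MW.* Suppose that $p\le q$ and that $y=p\varepsilon\le1$ on $V_2$. Then $y\in\mathcal P_{\rm MW}$. Indeed, the commodities of $V_1\setminus\{0\}$ and of $v^*$ use their direct edges from the root. For $i\in V_2$, the two cliques contain $p$ edge-disjoint $0$–$v^*$ paths and $q\ge p$ edge-disjoint $v^*$–$i$ paths, each with at most two edges. Every edge has capacity at least $\varepsilon$, so $p\varepsilon$ units can be sent to $i$.

*Variant (a), model MW.* Take $p=\lfloor n/2\rfloor$, $\varepsilon=1/(1+pq)=1/\kappa_{\rm MW}$, and $y=p\varepsilon$ on $V_2$. The criterion applies, and $y(I(j))=(1+pq)\varepsilon=1$.

*Variant (a), model SW.* Take $q=\lfloor n/2\rfloor$, so that $\kappa_{\rm SW}=\min\{np,1+nq\}$. Let $\varepsilon=1/\kappa_{\rm SW}$ and $y=(1-\varepsilon)/q$ on $V_2$. Send

- $1+1/p\le n$ from the root to every other node of $V_1$,
- $1/p\le n\varepsilon$ from every node of $V_1$ to $v^*$,
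- $(1-\varepsilon)/q\le n\varepsilon$ from $v^*$ to every node of $V_2$.

This flow has the required net inflows and satisfies (2).

*Variant (a), models CW and NW.* Take $p=1$ and $y=1/n$ outside the root. This vector is the convex combination of the sets $I$ and $\{0\}$ with coefficients $1/n$ and $1-1/n$. This completes the proof of (8).

*Variant (b), SW against MW.* Take $q=1$, $\varepsilon=1/n$ and $y_t=1$. Send one unit from $v^*$ to $t$, and $(1+1/n)/p\le1$ from every node of $V_1$ to $v^*$. Every other node of $V_1$ receives at most $2$ units directly from the root. Then (2) holds, so $v_{\rm LP}({\rm SW})\le1/n$. In MW, commodity $t$ must use the only edge at $t$. Hence $y_{v^*}\ge y_t=1$ and $v_{\rm LP}({\rm MW})=1$.

*Variant (b), MW against NW.* Take $p=\lfloor n/2\rfloor$, $\varepsilon=1/p$ and $y=1$ on $V_2$. The criterion gives $v_{\rm LP}({\rm MW})\le1/p$. Since $\{v^*\}$ is a $(0,t)$-separator, NW implies $y_{v^*}\ge y_t=1$, and $v_{\rm LP}({\rm NW})=1$.

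## Appendix B. Calculation for Example 2

The customer can be served exactly by the $n-p$ sites at positive positions, so $\mathrm{OPT}=1$. All degrees are at most $3p-1$.

Let $\varepsilon=1/(p(n-p))$. Set $y=1$ at position $-1$, $y_{v^*}=\varepsilon$, and $y=p\varepsilon$ at the positive positions, so that $y(I(j))=1$. Position $1$ holds $p$ sites. As in Appendix A, a flow of value $p\varepsilon$ reaches any one of them. From there it can continue to any site further right along a single path, whose edges have capacity $p\varepsilon$. Hence $y\in\mathcal P_{\rm MW}$, and the gap of MW is at least $p(n-p)\ge pn/2$.

The choice $p=\lfloor(\Delta+1)/3\rfloor$ respects the degree bound and satisfies $\Delta/4\le p\le n/2$. It gives a gap of at least $n\Delta/8$. For $p=1$, the graph is a path and $y=1/(n-1)$ outside the root. This vector lies in $\mathcal P_{\rm CW}$, so the gap of CW is at least $n-1$.

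## Appendix C. Calculation for Example 3

If $\lceil k/2\rceil$ of the sites $v_\ell$ are closed, the corresponding customer cannot be served. Therefore $\mathrm{OPT}\ge k/2$.

Let $\theta=1/(p\lceil k/2\rceil)$. Set $y=\theta$ on every $Y_\ell$ and $y_{v_\ell}=2\theta/n$. Set $y=1$ on the path and on every $X_\ell$, and $y=0$ at the isolated sites. Every customer then has $y(I(j))=1$.

Send $\theta$ on each edge from $v_\ell$ to $Y_\ell$, and $\theta+y_{v_\ell}/p\le2\theta=ny_{v_\ell}$ on each edge from $X_\ell$ to $v_\ell$. These flows satisfy (2). Supply them, together with the demands of the $a_\ell$ and the $X_\ell$, along the path. The edges used for this purpose have capacity $n$ and carry at most $y(I\setminus\{0\})\le n$. Thus $y\in\mathcal P_{\rm SW}$ and
$$v_{\rm LP}({\rm SW})\le\frac{2k\theta}{n}\le\frac{4}{np},$$
so the gap is at least $npk/8$.
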